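# Asymptotically Optimal Coverings by $n+1$ Bishop-Phelps Cones

Claude

*Autonomous unpublished manuscript*

Marinacci and Montrucchio showed that $n+1$ is the least number of Bishop-Phelps cones that cover an $n$-dimensional real normed space. We determine asymptotically how narrow these cones can be. One of the defining functionals must have norm at least $n$, and for every norm we construct a covering whose functionals sum to zero and have norm at most $n+O(n^{5/6}\log^{2/3}n)$. Equivalently, every centrally symmetric convex body has centroid Banach-Mazur distance $n+o(n)$ from the simplex. In every dimension $n\ge2$ there are norms for which the value $n$ is not attained.

*Keywords:* Finitely well-positioned sets, Bishop-Phelps cones, plastering property, Auerbach bases, centroid Banach-Mazur distance

*2020 Mathematics Subject Classification:* 46B20, 52A21, 52A23

## 1. Introduction

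A continuous linear functional $x^*$ on a real normed space $V$ determines the Bishop-Phelps cone $K_{x^*}=\{x:\langle x^*,x\rangle\ge\|x\|\}$. Subsets of such a cone are said to *allow plastering*. Marinacci and Montrucchio [7] call a set *finitely well-positioned* when finitely many translates of such cones cover it. The norm of $x^*$ measures the width of the cone: multiplying $x^*$ by a large factor opens $K_{x^*}$ towards a half-space.

Finite dimensional subspaces are the basic examples of the theory. By [7, Proposition 5.2], every closed convex finitely well-positioned set of a reflexive space is the sum of such a subspace and a well-positioned set. By [7, Corollary 3.19], a subspace of dimension $n$ requires exactly $n+1$ cones. The covering given there for the sup-norm uses functionals that sum to zero, the largest of which has norm $n^2$. Our purpose is to find how far this can be improved, for an arbitrary norm.

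**Definition 1.1.** Let $\dim V=n$. The plastering constant $p(V)$ is the least $\lambda$ such that
$$V=\bigcup_{i=0}^nK_{x_i^*}\quad\text{for some }x_0^*,\dots,x_n^*\in V^*\text{ with }\|x_i^*\|\le\lambda. \tag{1}$$
The constant $p_0(V)$ is defined in the same way, under the further requirement $\sum_ix_i^*=0$.

Both minima exist by compactness. Our main result, Theorem 3.5, shows that to first order neither constant depends on the norm. There is an absolute constant $\kappa$ such that, for all $V$ of dimension $n\ge2$,
$$n\le p(V)\le p_0(V)\le n+\kappa\,n^{5/6}(\log n)^{2/3}.$$

Geometrically, $p(V)$ is the least $\lambda$ for which some simplex $S$ satisfies $S\subseteq B_V\subseteq\lambda S$, where $B_V$ is the unit ball. If the outer simplex may be translated, the optimal ratio is classically equal to $n$ (see [4] and [6]), and our lower bound is part of that fact. Cones, however, force the center of the homothety to be the origin.

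For $p_0(V)$ the origin must also be the centroid of $S$. Thus $p_0(V)$ is the centroid Banach-Mazur distance between $B_V$ and the simplex. This distance was introduced by Lassak [5], who found the value $5/2$ for the parallelogram (see also [6, Section 6]). The value is $n$ for Euclidean spaces, and for $\ell_\infty^n$ when there is a Hadamard matrix of order $n+1$. For general norms, the only earlier method we know is to recenter a simplex of maximal volume, which gives leading term $2n$.

The factor $2$ is removed by a refinement of Auerbach's lemma, Theorem 4.1. Every $n$-dimensional normed space has a basis whose vectors and coordinate functionals have norm $1+o(1)$, while the random signed sums of both have mean norm $o(n)$. Maximizing a determinant does not produce such a basis, already in $\ell_1^n$, so we look for a saddle point.

The closest earlier work for this step is that of Weber and Wojciechowski [11], who count Auerbach bases by critical point theory on flag manifolds. Our use of a parameter to control the critical point is a form of Struwe's monotonicity trick [10].

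Section 2 lists the tools that we borrow. Section 3 gives the lower bounds and states the main theorem. Section 4 constructs the bases, and Section 5 turns them into coverings. Section 6 returns to finitely well-positioned sets in spaces of arbitrary dimension.

## 2. Notation and Preliminaries

Until Section 6, $V$ is a real normed space of dimension $n\ge2$. All constants implicit in $O(\cdot)$ are absolute, and we set
$$\varepsilon=n^{-1/6}(\log n)^{2/3}.$$
Notice that $1/n\le\varepsilon=O(1)$. On $\mathbb R^n$, $|\cdot|$ is the Euclidean norm and $g=(g_1,\dots,g_n)$ is a standard Gaussian vector.

An $n$-tuple $X=(x_1,\dots,x_n)$ in $V$ or in $V^*$ is identified with the operator $c\mapsto Xc=\sum_ic_ix_i$. We put
$$\ell(X)=\mathbb E\,\|Xg\|.$$
The function $\ell$ is convex and satisfies
$$|\ell(X)-\ell(X')|\le\sum_i\|x_i-x_i'\|. \tag{2}$$
A sign vector $\sigma\in\{-1,1\}^n$ acts on tuples by $\sigma X=(\sigma_1x_1,\dots,\sigma_nx_n)$. The words *invariant* and *equivariant* refer to this action. For instance, $\ell$ is invariant.

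We call $V$ *regular* if its norm is smooth and strictly convex. Each $x\ne0$ then has a unique unit functional $Jx$ with $\langle Jx,x\rangle=\|x\|$, and $J$ is odd and continuous. The corresponding map from $V^*\setminus\{0\}$ to $V$ is denoted by $J_*$.

Any norm can be approximated within a factor arbitrarily close to $1$ by regular norms, for example by norms of the form $(\sum_j\langle u_j^*,x\rangle^{2m})^{1/2m}$. It will therefore be enough to prove Theorems 3.5 and 4.1 for regular spaces.

Besides the theorems of John and Borsuk-Ulam, we use three known results. The first combines theorems of Figiel and Tomczak-Jaegermann [3] and of Pisier (see [9, Chapters 2 and 3]).

**Theorem 2.1.** *One can identify $V$ with $\mathbb R^n$, and $V^*$ with $\mathbb R^n$ through the scalar product, so that $\mathbb E\|g\|_V\cdot\mathbb E\|g\|_{V^*}=O(n\log n)$.*

We fix these coordinates throughout. The second result is the low $M^*$ estimate of Pajor and Tomczak-Jaegermann [8].

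**Theorem 2.2.** *Let $K=-K$ be a convex body in $\mathbb R^n$ and let $k\ge0$ be an integer. There is a subspace $E$ of codimension at most $k$ such that*
$$\max_{x\in K\cap E}|x|=O\Big((k+1)^{-1/2}\,\mathbb E\max_{x\in K}\langle g,x\rangle\Big).$$

The third is [1, Theorem 1.1] for full frames, with the indices reversed. It is implicit in Fadell and Husseini [2]. We denote by $\mathcal O_n$ the set of orthonormal bases of $\mathbb R^n$.

**Theorem 2.3.** *If the continuous maps $h_i:\mathcal O_n\to\mathbb R^{i-1}$, $i=1,\dots,n$, satisfy $h_i(\sigma X)=\sigma_ih_i(X)$ for all $\sigma$ and $X$, then they have a common zero.*

## 3. General Results

Given $x_0^*,\dots,x_n^*\in V^*$, let $S=\{x:\langle x_i^*,x\rangle\le1\text{ for all }i\}$. By homogeneity, the cones $K_{x_i^*}$ cover $V$ if and only if $S\subseteq B_V$. Moreover, $\max_i\|x_i^*\|\le\lambda$ if and only if $B_V\subseteq\lambda S$.

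When the cones cover $V$, the set $S$ is thus a simplex with $0$ in its interior. Let $v_i$ be the vertex opposite to the facet $\{x_i^*=1\}$, and let $\alpha_i>0$ be the barycentric coordinates of $0$. The barycentric coordinates of any $x$ are then $\alpha_i(1-\langle x_i^*,x\rangle)$. Hence
$$\langle x_i^*,v_i\rangle=1-1/\alpha_i, \tag{3}$$
and $\sum_i\alpha_ix_i^*=0$ is, up to a factor, the only linear relation among the $x_i^*$. In particular, $\sum_ix_i^*=0$ exactly when $0$ is the centroid of $S$. This justifies the geometric descriptions given in the Introduction.

**Definition 3.1.** Vectors $w_0,\dots,w_n\in V$ and functionals $w_0^*,\dots,w_n^*\in V^*$ form a simplicial system if
$$\langle w_i^*,w_j\rangle=\delta_{ij}-\frac1{n+1}\qquad(0\le i,j\le n).$$

**Lemma 3.2.** *Every simplicial system satisfies $p_0(V)\le(n+1)\max_i\|w_i\|\max_i\|w_i^*\|$.*

**Proof.** The matrix in Definition 3.1 has rank $n$, so the $w_j$ span $V$ and the $w_i^*$ span $V^*$. It follows that $\sum_jw_j=0$, that $\sum_iw_i^*=0$, and that $x=\sum_i\langle w_i^*,x\rangle w_i$ for all $x$. Put $\mu=\max_i\langle-w_i^*,x\rangle$ and $\rho=\max_i\|w_i\|$. Then
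$$x=\sum_i(\langle w_i^*,x\rangle+\mu)\,w_i,$$
where the coefficients are nonnegative and have sum $(n+1)\mu$. Thus $\|x\|\le(n+1)\rho\mu$, and the functionals $x_i^*=-(n+1)\rho\,w_i^*$ give a covering. □

The next bounds come from standard arguments.

**Proposition 3.3.** *It holds $n\le p(V)\le p_0(V)\le2n$. If (1) holds with $\lambda=n$, then $\sum_iv_i=0$, $\|v_i\|=1$, and $-x_i^*/n$ is a unit functional that norms $v_i$, for each $i$.*

**Proof.** Under (1), formula (3) gives $1/\alpha_i-1\le\|x_i^*\|\,\|v_i\|\le\lambda$. Thus $\alpha_i\ge1/(\lambda+1)$, and summing over $i$ we get $\lambda\ge n$. If $\lambda=n$, all these inequalities are equalities, which proves the last assertion.

For the upper bound, take a simplex of maximal volume in $B_V$. Its barycentric coordinates have modulus at most $1$ on $B_V$, since otherwise replacing a vertex would increase the volume. By the symmetry of $B_V$, their linear parts $w_i^*$ have norm at most $1$. Subtracting the centroid from the vertices gives vectors $w_i$ with $\|w_i\|\le2n/(n+1)$. These form a simplicial system, and Lemma 3.2 applies. □

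The regular simplex shows that $p(\ell_2^n)=p_0(\ell_2^n)=n$. Arbitrarily small perturbations of the norm destroy this equality.

**Proposition 3.4.** *Let $n\ge2$, and let $\mathcal P$ be the space of homogeneous polynomials of degree $d=2n+2$ on $\mathbb R^n$. For almost every $P\in\mathcal P$ sufficiently close to $|x|^d$, the space $V=(\mathbb R^n,P^{1/d})$ has $p(V)>n$.*

**Proof.** If $P$ is close to $|x|^d$, it is positive and has positive definite Hessian off the origin. Hence $P^{1/d}$ is a smooth norm.

Simplices with centroid $0$ and ordered vertices are parametrized by the bases $v=(v_1,\dots,v_n)$, with $v_0=-\sum_{i\ge1}v_i$. Their facet functionals $x_i^*(v)$ depend smoothly on $v$. By Proposition 3.3, if $p(V)=n$ there is $v$ such that
$$G(P,v):=\Big(\nabla P(v_i)+\frac dn\,x_i^*(v)\Big)_{i=0}^n=0.$$

We claim that, for each $v$, the linear map $P\mapsto(\nabla P(v_i))_{i=0}^n$ is onto $\mathbb R^{n(n+1)}$. Fix $i$. Since any two vertices are linearly independent, there are linear forms $l_0,\dots,l_n$ with $l_j(v_i)=1$ for all $j$ and $l_j(v_j)=0$ for $j\ne i$. Set $Q=l_i\prod_{j\ne i}l_j^2$. For any linear form $l$, the gradient of $Ql\in\mathcal P$ vanishes at $v_j$ for $j\neq i$. At $v_i$ it equals
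$$l+l(v_i)\nabla Q(v_i).$$
If this is zero, evaluating it at $v_i$ gives $d\,l(v_i)=0$ by Euler's identity, and then $l=0$. The gradient at $v_i$ is therefore an injective, hence surjective, linear function of $l$. The claim follows.

Consequently, $G^{-1}(0)$ is a smooth manifold of dimension $\dim\mathcal P+n^2-n(n+1)<\dim\mathcal P$. Its projection on $\mathcal P$ has measure zero. □

Some error term is thus unavoidable in our main result.

**Theorem 3.5.** *Every real normed space $V$ of dimension $n\ge2$ has a simplicial system whose vectors and functionals all have norm at most $1+O(\varepsilon)$. Consequently,*
$$n\le p(V)\le p_0(V)\le n+O\big(n^{5/6}(\log n)^{2/3}\big).$$

The proof occupies the next two sections. We do not claim that the error term is sharp. In particular, we do not know whether $p(V)-n$ is bounded by an absolute constant.

## 4. Balanced Bases

Let $\Omega$ be the set of ordered bases of $V$, viewed as invertible matrices. For $X\in\Omega$, we denote by $X^*=(x_1^*,\dots,x_n^*)$ the tuple of its coordinate functionals.

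**Theorem 4.1.** *Every real normed space $V$ of dimension $n\ge2$ has a basis $X$ such that*
$$\|x_i\|,\ \|x_i^*\|\le1+O(\varepsilon)\quad\text{for all }i,\qquad \ell(X)+\ell(X^*)=O(\varepsilon n).$$

In $\ell_1^n$, the normalized bases of maximal determinant are signed permutations of the unit vector basis, for which $\ell(X)=n\sqrt{2/\pi}$. So the usual proof of Auerbach's lemma does not give Theorem 4.1. Notice also that $\|Xg\|\,\|X^*g\|\ge|g|^2$, so that $\ell(X)+\ell(X^*)$ is always at least of order $\sqrt n$.

If $\varepsilon>1$, any Auerbach basis proves the theorem. In the rest of this section we assume that $\varepsilon\le1$ and that $V$ is regular. Set
$$N=\big\lceil(n/\log n)^{1/3}\big\rceil,\qquad k_i=\Big\lfloor\frac{i-1}{2N}\Big\rfloor,\qquad \mathbf k=(k_1,\dots,k_n).$$
Observe that
$$N\varepsilon^2\ge\log n,\qquad N\le2(n/\log n)^{1/3}. \tag{4}$$

We need four lemmas. The first shows that a few linear conditions on each vector make $\ell$ small.

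**Lemma 4.2.** *There are a number $R=O(\varepsilon n)$ and subspaces $E_i\subseteq V$, $F_i\subseteq V^*$ of codimension at most $k_i$ such that:*

*(i) $\ell(X)\le R$ whenever $x_i\in E_i\cap B_V$ for all $i$;*

*(ii) $\ell(Y)\le R$ whenever $y_i\in F_i\cap B_{V^*}$ for all $i$.*

**Proof.** By symmetry, it suffices to prove (i). Put $m=\mathbb E\|g\|_V$ and $m_*=\mathbb E\|g\|_{V^*}$. Let $E_i$ be given by Theorem 2.2 for $B_V$ and $k_i$. Since $k_i+1\ge i/(2N)$, any $X$ as in (i) satisfies
$$h^2:=\sum_i|x_i|^2=O(m_*^2N\log n).$$

Given $s>0$, let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $X^{\mathsf T}X$ with eigenvalue greater than $s^2$. Its rank is at most $h^2/s^2$. The matrix $s^{-1}X(I-\Pi)$ is a Euclidean contraction, hence a convex combination of orthogonal matrices. Therefore $\mathbb E\|X(I-\Pi)g\|\le sm$. On the other hand, as $\|x_i\|\le1$,
$$\mathbb E\|X\Pi g\|\le\sum_i\mathbb E|(\Pi g)_i|\le\sum_i\sqrt{\Pi_{ii}}\le\sqrt{n\operatorname{tr}\Pi}\le\frac{h\sqrt n}{s}.$$
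Optimizing in $s$, and using Theorem 2.1 and (4), we obtain
$$\ell(X)\le2(mh\sqrt n)^{1/2}=O\big(n^{3/4}N^{1/4}(\log n)^{3/4}\big)=O(\varepsilon n).\qquad\square$$

The second lemma allows us to impose these conditions repeatedly. Let $\mathbf a=(a_1,\dots,a_n)$ be a vector of nonnegative integers. An *$\mathbf a$-map* on an invariant set $A\subseteq\Omega$ is a continuous map $h=(h_1,\dots,h_n)$, with $h_i:A\to\mathbb R^{a_i}$, such that $h_i(\sigma X)=\sigma_ih_i(X)$. A compact invariant set is *$\mathbf a$-essential* if every $\mathbf a$-map on it has a zero. In particular, essential sets are nonempty.

**Lemma 4.3.**

*(i) $\mathcal O_n$ is $2N\mathbf k$-essential.*

*(ii) The image of an $\mathbf a$-essential set under a continuous equivariant map into $\Omega$ is $\mathbf a$-essential.*

*(iii) The zero set of a $\mathbf b$-map on an $(\mathbf a+\mathbf b)$-essential set is $\mathbf a$-essential.*

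**Proof.** Point (i) follows from Theorem 2.3, because $2Nk_i\le i-1$. Point (ii) follows by composition.

(iii) Let $h$ be the $\mathbf b$-map, $A$ its domain and $Z$ its zero set, which is compact and invariant. Let $f$ be an $\mathbf a$-map on $Z$. Extend $f$ continuously to $A$ by Tietze's theorem, and replace $f_i(X)$ by $2^{-n}\sum_\sigma\sigma_if_i(\sigma X)$. This gives an $\mathbf a$-map on $A$ that still extends $f$. The pair $(f,h)$ has a zero, which is a zero of $f$ in $Z$. □

Next we introduce a family of perturbed determinants. For $t\in[0,1]$ and $X\in\Omega$, let
$$\Phi(t,X)=\log|\det X|+\frac n2-\varepsilon(1-t)\ell(X)+\min_{Y\in(V^*)^n}\Big\{\frac12\sum_i\|y_i\|^2+\varepsilon t\,\ell(Y)-\sum_i\langle y_i,x_i\rangle\Big\}.$$
This function is invariant in $X$. The expression in braces is strictly convex in $Y$, and is coercive locally uniformly in $(t,X)$. So it has a unique minimizer $Y(t,X)$, which depends continuously on $(t,X)$.

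The same expression is affine in $(t,X)$. The increment of its minimum between two points therefore lies between the increments of the affine functions given by the two minimizers. Hence the minimum is of class $C^1$. By dominated convergence, $\ell$ is of class $C^1$ on $\Omega$ as well. Thus $\Phi$ is $C^1$, with
$$\partial_t\Phi=\varepsilon\big(\ell(X)+\ell(Y(t,X))\big),\qquad \nabla_X\Phi=X^*-\varepsilon(1-t)\nabla\ell(X)-Y(t,X). \tag{5}$$

Write $\widehat X=(x_i/\|x_i\|)_i$ and $JX=(Jx_i)_i$, and let $\Omega_1$ be the set of bases of unit vectors. At $t=0$ the minimum equals $-\frac12\sum_i\|x_i\|^2$, so that
$$\Phi(0,X)=\log|\det X|-\varepsilon\ell(X)\qquad(X\in\Omega_1). \tag{6}$$
Testing the minimum with $Y=JX=J\widehat X$ gives, for all $(t,X)$,
$$\Phi(t,X)\le\log|\det\widehat X|+\varepsilon\,\ell(J\widehat X)+\sum_i\big(1+\log\|x_i\|-\|x_i\|\big). \tag{7}$$
Each term of the last sum is nonpositive.

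**Lemma 4.4.** *If $\nabla_X\Phi(t,X)=0$, then $\|x_i\|,\|x_i^*\|\le1+2\varepsilon$ for all $i$, and*
$$\ell(X)+\ell(X^*)\le\varepsilon^{-1}\partial_t\Phi(t,X)+\varepsilon n.$$

**Proof.** Let $Y=Y(t,X)$. By (2), every component of a subgradient of $\ell$ has norm at most $1$. So (5) gives $\|x_i^*-y_i\|\le\varepsilon(1-t)$. Together with (2) and (5), this proves the last inequality.

The optimality condition for $Y$ gives subgradients $z_i\in V$ of $\frac12\|\cdot\|^2$ at $y_i$ such that $\|x_i-z_i\|\le\varepsilon t$. With $\rho=\|y_i\|$, we have $\|z_i\|=\rho$ and $\langle y_i,z_i\rangle=\rho^2$. Therefore
$$1=\langle x_i^*,x_i\rangle\ge\rho^2-\varepsilon\rho-\varepsilon^2/4.$$
This forces $\rho\le1+\varepsilon$, and both $\|x_i\|$ and $\|x_i^*\|$ are at most $\rho+\varepsilon$. □

It remains to find a critical point at which $\partial_t\Phi$ is small. If there is none, the following deformation exists.

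**Lemma 4.5.** *Let $\tau>0$, and suppose that $\partial_t\Phi>\tau$ at every point of $[0,1]\times\Omega$ where $\nabla_X\Phi=0$. For each nonempty compact invariant set $A\subseteq\Omega$, there is a continuous equivariant map $\eta:A\to\Omega$ such that*
$$\Phi(1,\eta(X))\ge\Phi(0,X)+\tau\qquad(X\in A).$$

**Proof.** Let $D=\{(t,X):\Phi(t,X)\ge\min_A\Phi(0,\cdot)-1\}$. The first two terms on the right of (7) are bounded above. Hence, on $D$, the norms $\|x_i\|$ stay in a compact subinterval of $(0,\infty)$ and $|\det\widehat X|$ stays away from $0$. So $D$ is a compact invariant subset of $[0,1]\times\Omega$.

On the compact part of $D$ where $\partial_t\Phi\le\tau$, the gradient $\nabla_X\Phi$ does not vanish. For $M$ large enough, the field $\xi=M\nabla_X\Phi$ thus satisfies
$$\partial_t\Phi+\langle\nabla_X\Phi,\xi\rangle>\tau\quad\text{on }D, \tag{8}$$
where the pairing is the Euclidean one on matrices. Inequality (8) is stable under uniformly small changes of $\xi$ on $D$. We may therefore take $\xi$ smooth and with compact support in $\mathbb R\times\Omega$. Since $\Phi$ and $D$ are invariant, (8) is preserved when $\xi$ is replaced by $2^{-n}\sum_\sigma\sigma\xi(t,\sigma X)$. So we may also take $\xi$ equivariant.

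The equation $X'(t)=\xi(t,X(t))$ has a global flow on $\Omega$, which is continuous and equivariant. By (8), $\Phi(t,X(t))$ increases at rate greater than $\tau$ as long as $(t,X(t))\in D$. A trajectory that starts in $A$ thus remains in $D$ for $0\le t\le1$. The map $\eta:X(0)\mapsto X(1)$ has the required properties. □

**Proof of Theorem 4.1.** Put $\tau=2\varepsilon R+\varepsilon^2n$. Since $\tau/\varepsilon=O(\varepsilon n)$, by Lemma 4.4 it is enough to find $(t,X)$ with $\nabla_X\Phi=0$ and $\partial_t\Phi\le\tau$. Suppose that there is no such point, so that Lemma 4.5 applies.

By John's theorem, there is an invertible matrix $T$ with $TB_2^n\subseteq B_V\subseteq\sqrt n\,TB_2^n$, where $B_2^n$ is the Euclidean ball. Put $\beta=\log|\det T|$. Hadamard's inequality gives
$$\log|\det X|\le\beta+\tfrac n2\log n\qquad(X\in\Omega_1). \tag{9}$$

For $j=0,\dots,N$, we construct a $2(N-j)\mathbf k$-essential set $A_j\subseteq\Omega_1$ such that
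$$\log|\det X|\ge\beta+j\varepsilon^2n\qquad(X\in A_j). \tag{10}$$
Take $A_0=\{\widehat{TU}:U\in\mathcal O_n\}$. It is $2N\mathbf k$-essential by Lemma 4.3. It satisfies (10) because the columns of $TU$ have norm at most $1$.

Given $A_j$ with $j<N$, let
$$A'=\{X\in A_j:x_i\in E_i\text{ for all }i\}.$$
This is the zero set of a $\mathbf k$-map, so it is $(2(N-j)-1)\mathbf k$-essential. Let $\eta$ be given by Lemma 4.5 for $A'$, and set
$$A''=\{\widehat{\eta(X)}:X\in A'\},\qquad A_{j+1}=\{Z\in A'':Jz_i\in F_i\text{ for all }i\}.$$
As $J$ is odd and continuous, $A_{j+1}$ is the zero set of a $\mathbf k$-map on $A''$. By Lemma 4.3, it is $2(N-j-1)\mathbf k$-essential.

Let $Z=\widehat{\eta(X)}\in A_{j+1}$, with $X\in A'$. By Lemma 4.2, $\ell(JZ)\le R$ and $\ell(X)\le R$. Using in turn (7), Lemma 4.5 and (6), we get
$$\log|\det Z|\ge\Phi(1,\eta(X))-\varepsilon R\ge\Phi(0,X)+\tau-\varepsilon R\ge\log|\det X|+\varepsilon^2n.$$
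This proves (10) for $j+1$.

The set $A_N$ is nonempty. By (10) and (4), its elements satisfy $\log|\det X|\ge\beta+n\log n$, which contradicts (9). □

## 5. Centered Simplices

A simplicial system has one more vector than a basis. We find the additional vector by the Borsuk-Ulam theorem, with the help of the following observation.

**Lemma 5.1.** *For $0\le m<n$ there is a continuous odd map $\theta_m:\mathbb R^n\to\mathbb R^m$ such that $\theta_m(c)=0$ implies $|c_i|=\|c\|_\infty$ for at least $m+1$ indices $i$.*

**Proof.** Let $r(c)$ be the $(m+1)$-th largest of the numbers $|c_i|$, and put $\tilde c_i=\operatorname{sgn}(c_i)(|c_i|-r(c))^+$. The map $c\mapsto\tilde c$ is continuous and odd, and $\tilde c$ has at most $m$ nonzero entries. Set $\theta_m(c)=W\tilde c$, where $W$ is an $m\times n$ Vandermonde matrix with distinct nodes. Any $m$ columns of $W$ are independent. So $\theta_m(c)=0$ gives $\tilde c=0$, that is, $r(c)=\|c\|_\infty$. □

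**Proof of Theorem 3.5.** The second assertion follows from the first by Lemma 3.2 and Proposition 3.3. For $n<12$, the system in the proof of Proposition 3.3 suffices. We may thus assume that $n\ge12$ and that $V$ is regular. Let $X$ be the basis of Theorem 4.1, and put $k=\lfloor n/12\rfloor$.

*Step 1: the additional vector.* Consider the symmetric convex bodies
$$K_1=\{(\langle y,x_i\rangle)_i:y\in B_{V^*}\},\qquad K_2=\{(\langle x_i^*,x\rangle)_i:x\in B_V\}$$
of $\mathbb R^n$. For them, the expectations in Theorem 2.2 are $\ell(X)$ and $\ell(X^*)$. Hence there are subspaces $G_1,G_2$ of codimension at most $k$ such that all points of $K_1\cap G_1$ and $K_2\cap G_2$ have Euclidean norm $O(\varepsilon\sqrt n)$.

On the sphere $\{c\in\mathbb R^n:\|c\|_\infty=1\}$, define the continuous odd maps
$$a(c)=\big(\langle J(Xc),x_i\rangle\big)_i\in K_1,\qquad b(c)=\big(\langle x_i^*,J_*(X^*c)\rangle\big)_i\in K_2.$$
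The conditions
$$a(c)\in G_1,\qquad b(c)\in G_2,\qquad\theta_k(a(c))=0,\qquad\theta_{n-3k-1}(c)=0$$
amount to at most $n-1$ continuous odd scalar equations. By the Borsuk-Ulam theorem, they have a solution $c$. Write $a=a(c)$ and $b=b(c)$. Since $|a|,|b|=O(\varepsilon\sqrt n)$ and $|c|\le\sqrt n$, we have
$$\|Xc\|=\langle a,c\rangle=O(\varepsilon n),\qquad\|X^*c\|=\langle b,c\rangle=O(\varepsilon n). \tag{11}$$
By Lemma 5.1,
$$\|a\|_\infty\le\frac{|a|}{\sqrt{k+1}}=O(\varepsilon), \tag{12}$$
and $|c_i|=1$ for at least $n-3k\ge3n/4$ indices. Put $v=Xc/\|Xc\|$ and $v^*=Jv$, so that $a_i=\langle v^*,x_i\rangle$.

*Step 2: the signs.* Let $\sigma_1,\dots,\sigma_n$ be independent random signs with $\mathbb E\sigma_i=c_i$. Let $\sigma'$ be an independent copy of $\sigma$, and let $r$ be uniform on $\{-1,1\}^n$. The variables $\sigma_i-\sigma_i'$ are independent, symmetric and bounded by $2$. Jensen's inequality and the contraction principle give
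$$\mathbb E\|X(\sigma-c)\|\le\mathbb E\|X(\sigma-\sigma')\|\le2\,\mathbb E\|Xr\|\le\sqrt{2\pi}\,\ell(X).$$
The same holds for $X^*$. By (11), some realization of $\sigma$ satisfies $\|X\sigma\|+\|X^*\sigma\|=O(\varepsilon n)$, with $\sigma_i=c_i$ whenever $|c_i|=1$.

Multiply $x_i$, $x_i^*$, $c_i$ and $a_i$ by $\sigma_i$, and keep the same notation. This preserves biorthogonality and does not change $v$ or $v^*$. We now have
$$u=\sum_ix_i,\quad u^*=\sum_ix_i^*,\quad \|u\|+\|u^*\|=O(\varepsilon n),\quad s=\sum_ic_i\ge\frac{3n}4-\frac n4=\frac n2. \tag{13}$$

*Step 3: the system.* Let $\bar a=\frac1n\sum_ia_i$. Set $w_0=v$ and $w_0^*=\frac n{n+1}v^*$. For $1\le i\le n$, set
$$w_i=x_i-\frac un-\Big(a_i-\bar a+\frac1n\Big)v,\qquad f_i=x_i^*-\frac{c_i}s\,u^*,\qquad w_i^*=f_i-\frac{v^*}{n+1}.$$
By Theorem 4.1, (12) and (13), all the $w_i$ and $w_i^*$ have norm at most $1+O(\varepsilon)$.

From $\langle x_i^*,Xc\rangle=c_i$ and $\langle u^*,Xc\rangle=s$ we get $\langle f_i,v\rangle=0$. Moreover, $\langle u^*,x_j-u/n\rangle=0$. Hence, for $1\le i,j\le n$,
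$$\langle f_i,w_j\rangle=\delta_{ij}-\frac1n,\qquad\langle f_i,w_0\rangle=0,\qquad\langle v^*,w_j\rangle=-\frac1n,\qquad\langle v^*,w_0\rangle=1.$$
As $\frac1n-\frac1{n(n+1)}=\frac1{n+1}$, these identities give $\langle w_i^*,w_j\rangle=\delta_{ij}-\frac1{n+1}$ for all $0\le i,j\le n$. □

## 6. Applications

In this section $V$ is a real normed space of any dimension. For $C\subseteq V$, let $\lambda_n(C)$ be the infimum of $\max_i\|x_i^*\|$ over all coverings
$$C\subseteq\bigcup_{i=0}^n(z_i+K_{x_i^*}),\qquad z_i\in V,\ x_i^*\in V^*.$$

**Proposition 6.1.** *Let $H\subseteq V$ be a subspace of dimension $n\ge2$, and let $C$ contain a translate of $H$.*

*(i) $C$ cannot be covered by $n$ translated Bishop-Phelps cones, and $\lambda_n(C)\ge p(H)\ge n$.*

*(ii) If, in addition, $C\subseteq H+\rho B_V$ for some $\rho>0$, then $\lambda_n(C)=p(H)$.*

**Proof.** (i) Suppose that finitely many sets $z_i+K_{x_i^*}$ cover $x_0+H$, and let $h\in H$. One of them contains $x_0+th$ for arbitrarily large $t$. Dividing by $t$ and passing to the limit gives $h\in K_{x_i^*}$. So the untranslated cones cover $H$. Restrict the functionals to $H$, and apply [7, Corollary 3.19] and Proposition 3.3.

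(ii) Take an optimal covering of $H$, and extend its functionals $x_i^*$ to $V$ with the same norms. No cone of this covering can be omitted, so each $K_{x_i^*}$ contains a unit vector $d_i$. Put $m=(p(H)+1)\rho$. Every $x\in C$ satisfies $\langle x_i^*,x\rangle\ge\|x\|-m$ for some $i$. Given $\gamma>0$, take $t=(1+\gamma)m/\gamma$. Then
$$(1+\gamma)\langle x_i^*,x+td_i\rangle\ge(1+\gamma)(\|x\|-m+t)\ge\|x\|+t\ge\|x+td_i\|.$$
Thus the sets $-td_i+K_{(1+\gamma)x_i^*}$ cover $C$. Let $\gamma\downarrow0$. □

This gives an asymptotically sharp quantitative form of [7, Proposition 5.2] for symmetric sets. We write $L_C$ for the lineality space of $C$.

**Corollary 6.2.** *Let $C=-C$ be a nonempty closed convex finitely well-positioned set of a reflexive space, with $\dim L_C=n\ge2$. The least number of translated Bishop-Phelps cones that cover $C$ is $n+1$, and*
$$n\le\lambda_n(C)\le n+O\big(n^{5/6}(\log n)^{2/3}\big).$$

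**Proof.** By [7, Proposition 5.2], $C=L_C+C_1$, where $C_1$ lies in a complement of $L_C$ and in a single translated Bishop-Phelps cone. Being a projection of $C$, the set $C_1$ is symmetric. So there are $x^*$ and $m$ such that $\langle x^*,\pm x\rangle\ge\|x\|-m$ for all $x\in C_1$. Adding the two inequalities shows that $C_1$ is bounded. Now apply Proposition 6.1 and Theorem 3.5 with $H=L_C$. □

**Example 6.3.** Without symmetry, there is no upper bound in terms of $n$ alone. In the Euclidean space $\mathbb R^{n+2}$, consider the closed convex cones
$$C_\gamma=\mathbb R^n\times\{(s,t):t\ge\gamma|s|\},\qquad\gamma>0.$$
They are finitely well-positioned and their lineality spaces have dimension $n$. Suppose that $\lambda_n(C_\gamma)$ stays bounded along a sequence $\gamma\downarrow0$. As in Proposition 6.1(i), the translations can be dropped. A convergent subsequence of the functionals then gives $n+1$ cones that cover the subspace $\{t=0\}$. This subspace has dimension $n+1$, which contradicts Proposition 6.1(i). Hence $\lambda_n(C_\gamma)\to\infty$ as $\gamma\downarrow0$. □
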